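# LEAST SQUARES OVER VC-MAJOR CLASSES: ISOTONIC REGRESSION IS THE WORST CASE

Claude

*Autonomous unpublished manuscript*

The largest risk of least squares over VC-major classes of dimension $V$ is determined, up to numerical constants, separately for every regression function. It depends only on the distribution of the values of that function, and it is attained by $V$ interleaved isotonic regressions. The result corrects a published oracle inequality for data-splitting.

*AMS subject classifications.* Primary 62G08; secondary 60E15, 62G20.

*Key words and phrases.* Adaptive estimation, data-splitting, isotonic regression, least squares, level sets, VC-major classes.

## 1. Introduction

Let $Y_i=\eta(X_i)+\varepsilon_i$, $i=1,\dots,n$, and let $\widehat g$ minimize $\sum_i(Y_i-g(X_i))^2$ over a model $\mathcal G$. The model is *VC-major* with dimension $V$ if the level sets $\{g>t\}$, $g\in\mathcal G$, $t\in\mathbb R$, form a class of VC-dimension $V$. Nondecreasing functions have $V=1$ and unimodal functions have $V=2$. Finite-dimensional linear spaces are VC-major. So are the functions on $\mathbb R^d$ whose level sets are ellipsoids, with center and shape free to change from level to level. Such models need not be convex, bounded or finite-dimensional. We ask:

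*For a given regression function $\eta$, how large can the risk of least squares be if all we know about the model is $V$?*

The question arises from Wegkamp (2003), who selects among least squares estimators on uniformly bounded VC-major models $\mathcal G_k$ by penalized data-splitting. His Theorem 3.1 asserts a bound of the form
$$\mathbb E\|\widehat g-\eta\|^2\le C\inf_k\Big[\inf_{g\in\mathcal G_k}\|g-\eta\|^2+\frac{V_k\log n}{n}\Big],\tag{1.1}$$
in which the estimation error does not involve $\eta$. The proof treats the covering numbers of a VC-major class as polynomial. This is false for monotone functions, and (1.1) fails as well (see Section 3). His general selection theorem is unaffected, and we shall use it.

For isotonic regression the dependence on $\eta$ has been studied closely. If $\eta$ is monotone with range of length $b$, or monotone with $k$ distinct values, the risk is bounded by a multiple of
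$$\Big(\frac{\sigma^2b}{n}\Big)^{2/3}+\frac{\sigma^2\log(en)}{n}\qquad\text{or}\qquad\frac{\sigma^2k}{n}\log\frac{en}{k},\tag{1.2}$$
respectively. These bounds are due to Zhang (2002) and to Chatterjee, Guntuboyina and Sen (2015), who also give intermediate bounds with some logarithmic loss. Bellec (2018) proves sharp oracle inequalities and covers unimodal regression. These arguments use the min–max formula or the geometry of the monotone cone, and neither is available for a general class.

For general classes the closest work is that of Giné and Koltchinskii (2006) and Baraud (2016). They exploit the fact that a VC-major class is small near a constant function and prove local maximal inequalities there. Baraud and Birgé (2016) deduce nearly parametric rates for $\rho$-estimators at step functions and other special densities. We know of no earlier bound for general VC-major classes that has the correct order at every regression function.

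We give such a bound. Sort the numbers $\eta(X_i)$ as $\theta_1\le\dots\le\theta_n$, and let $m_i$ be the least $m$ with $\theta_{i+Vm}-\theta_{i-Vm}>\sigma/\sqrt m$. Over all classes of dimension at most $V$ that contain $\eta$, the largest risk is of exact order
$$\frac{\sigma^2}{n}\sum_{i=1}^n\frac1{m_i}.$$
In particular, up to a numerical factor, least squares on any such class does no worse than isotonic regression does at the increasing rearrangement of $\eta$ with noise variance $V\sigma^2$. Every risk bound for Gaussian isotonic regression therefore transfers to all VC-major classes, with no logarithmic loss. We also find that the rate $(\log n)/n$ in (1.1) can be guaranteed exactly when $\eta(X)$ takes finitely many values.

Section 2 treats a fixed design and contains the main result, Theorem 2.1. Section 3 passes to a random design, replaces (1.1) by a correct inequality and shows that the new estimation error cannot be reduced.

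## 2. Main result

In this section the design is fixed, and functions are identified with vectors in $\mathbb R^n$. We write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|g\|_n^2=|g|_2^2/n$, and $|A|$ for the cardinality of $A$. The errors are independent and centered, with
$$\mathbb E\exp(\lambda\varepsilon_i)\le\exp(\lambda^2\sigma^2/2),\qquad\lambda\in\mathbb R.$$
We put $\varepsilon(A)=\sum_{i\in A}\varepsilon_i$. The letters $C$ and $c$ denote positive numerical constants that may change from line to line.

The upper bound needs less than the VC-major property. Following Baraud (2016), call $\mathcal G$ *weak VC-major* with dimension at most $V$ if, for each fixed $t$, the sets $\{g>t\}$, $g\in\mathcal G$, have VC-dimension at most $V$. Throughout, $V$ is a positive integer.

For $\theta\in\mathbb R^n$, relabel the coordinates so that $\theta_1\le\dots\le\theta_n$. Set $\theta_j=-\infty$ for $j<1$ and $\theta_j=+\infty$ for $j>n$. Define
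$$m_i=\min\Big\{m\ge1:\ \theta_{i+Vm}-\theta_{i-Vm}>\frac{\sigma}{\sqrt m}\Big\},\qquad D_V(\theta,\sigma)=\sum_{i=1}^n\frac1{m_i}.\tag{2.1}$$
The inequality in (2.1) holds for every integer $m\ge m_i$, and $D_V(\theta,\sigma)$ is nonincreasing in $\sigma$. Windows that balance bias and noise in this way are familiar from isotonic regression; see Zhang (2002) and Cator (2011).

**THEOREM 2.1.** *Let $\eta\in\mathbb R^n$ be arbitrary.*

(i) *If $\mathcal G$ is weak VC-major with dimension at most $V$, then every least squares estimator over $\mathcal G$ satisfies, for $0<a\le1$,*
$$\mathbb E\|\widehat g-\eta\|_n^2\le(1+a)\inf_{g\in\mathcal G}\|g-\eta\|_n^2+\frac Ca\,\frac{\sigma^2D_V(\eta,\sigma)}{n}.$$

(ii) *Label the coordinates so that $\eta$ is nondecreasing. The class*
$$\mathcal M_V=\{g\in\mathbb R^n:\ g_i\le g_{i+V}\text{ for }1\le i\le n-V\}$$
*contains $\eta$ and is VC-major with dimension at most $V$. If the errors are $\mathcal N(0,\sigma^2)$, its least squares estimator satisfies*
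$$\mathbb E\|\widehat g-\eta\|_n^2\ge c\,\frac{\sigma^2D_V(\eta,\sigma)}{n}.$$

If $\widehat g$ minimizes the sum of squares only to within $\tau$, the proof gives (i) with $2\tau/n$ added.

Let $R_{\rm iso}(\theta,s^2)$ be the risk, in $\|\cdot\|_n^2$, of isotonic least squares at a nondecreasing $\theta$ under $\mathcal N(0,s^2)$ errors. Let $\eta^\uparrow$ be the increasing rearrangement of $\eta$.

**COROLLARY 2.2.** *If $\mathcal G$ is weak VC-major with dimension at most $V$ and $\eta\in\mathcal G$, then*
$$\mathbb E\|\widehat g-\eta\|_n^2\le C\,R_{\rm iso}(\eta^\uparrow,V\sigma^2).$$

PROOF. The window (2.1) for the parameters $(1,\sigma\sqrt V)$ is at most $V$ times the window for $(V,\sigma)$. Hence $\sigma^2D_V(\eta,\sigma)\le V\sigma^2D_1(\eta,\sigma\sqrt V)$. Apply (i) with $(V,\sigma)$ and (ii) with $(1,\sigma\sqrt V)$. □

The quantity $D_V$ is easy to bound. Suppose that the values of $\theta$ can be covered by $N_j$ intervals of length $\sigma2^{-j}$. The sorted indices then split into at most $N_j$ runs, on each of which $\theta$ varies by at most $\sigma2^{-j}$. An index with $m_i\le4^j$ must be among the first or the last $V4^j$ indices of its run. Since $1/m\le3\sum_{j\ge0}4^{-j}\mathbf 1\{m\le4^j\}$, we obtain
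$$D_V(\theta,\sigma)\le3\sum_{j\ge0}\min(2VN_j,\ n4^{-j}).$$
If $\theta$ takes $k$ values, this gives
$$\frac{D_V(\theta,\sigma)}n\le C\,\frac{kV}{n}\log\Big(e+\frac n{kV}\Big).\tag{2.2}$$
If its values lie in an interval of length $b$, we may take $N_j\le1+2^jb/\sigma$, so
$$\frac{D_V(\theta,\sigma)}n\le C\Big(\frac{bV}{\sigma n}\Big)^{2/3}+C\,\frac Vn\log\Big(e+\frac nV\Big).\tag{2.3}$$
Thus both bounds in (1.2) extend to all weak VC-major classes. Between these extremes, if $N_j\le A2^{\alpha j}$ with $0<\alpha\le1$, as for a Cantor set of values, then $D_V/n\le C_\alpha(AV/n)^{2/(2+\alpha)}$.

Part (i) follows from a bound on the supremum that appears in Lemma 3.4 of Wegkamp (2003). Such suprema are now called offset complexities [Liang, Rakhlin and Sridharan (2015)]. The center $\theta$ need not belong to $\mathcal G$.

**THEOREM 2.3.** *If $\mathcal G$ is weak VC-major with dimension at most $V$, then for all $\theta\in\mathbb R^n$ and $0<\gamma\le1$,*
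$$\mathbb E\sup_{g\in\mathcal G}\big\{\langle\varepsilon,g-\theta\rangle-\gamma|g-\theta|_2^2\big\}\le\frac{C\sigma^2}{\gamma}D_V(\theta,\sigma).$$

Its proof closes this section.

PROOF OF THEOREM 2.1. Fix $g\in\mathcal G$. Expanding $|Y-\widehat g|_2^2\le|Y-g|_2^2$ and multiplying by $1+a$, as in Wegkamp (2003), we get
$$|\widehat g-\eta|_2^2\le(1+a)\big\{|g-\eta|_2^2-2\langle\varepsilon,g-\eta\rangle\big\}+2(1+a)\langle\varepsilon,\widehat g-\eta\rangle-a|\widehat g-\eta|_2^2.$$
Take expectations and apply Theorem 2.3 with $\theta=\eta$ and $\gamma=a/(2+2a)$. This proves (i).

Among any $V+1$ indices there are two, $i<j$, that are congruent modulo $V$. No level set of $\mathcal M_V$ contains $i$ without $j$, so the dimension is at most $V$. Least squares over $\mathcal M_V$ is isotonic regression on each residue class. The window of index $i$ within its residue class, computed with $V=1$, is exactly $m_i$. Lemma 2.4 below, summed over $i$, proves (ii). □

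**LEMMA 2.4.** *Let $\theta$ be nondecreasing, let $Y=\theta+\varepsilon$ with $\mathcal N(0,\sigma^2)$ errors, and let $\widehat\theta$ be the isotonic least squares estimator. Define $m_i$ by (2.1) with $V=1$. Then*
$$\mathbb E(\widehat\theta_i-z)^2\ge c\sigma^2/m_i\qquad\text{for all }z\in\mathbb R.$$
*The same holds if $\widehat\theta_i$ is truncated to an interval containing $[\theta_i-\sigma,\theta_i+\sigma]$.*

PROOF. Put $m=m_i$, $s=\sigma/\sqrt m$ and $u=i-m+1$. By the minimality of $m$ (trivially if $m=1$), we have $u\ge1$, $i+m-1\le n$ and $\theta_{i+m-1}-\theta_u\le\sqrt2\,s$. Since $\theta_{i+m}-\theta_{i-m}>s$, there is a $y$ with
$$\theta_i\in[y,y+s]\subset[\theta_{i-m},\theta_{i+m}].$$
Thus $\theta_j\ge y+s$ for $j\ge i+m$, and $\theta_j\ge y+s-5s/2$ for the $2m-1$ indices $u\le j<i+m$. For every $i\le v\le n$ it follows that
$$\sum_{j=u}^v\Big(Y_j-y-\frac{2s}3\Big)\ge\sum_{j=u}^i\varepsilon_j-5ms+\sum_{j=i+1}^v\Big(\varepsilon_j+\frac s3\Big).$$
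The first sum on the right is at least $8ms=8\sigma\sqrt m$ with probability $\mathbb P\{\mathcal N(0,1)\ge8\}$. Call the last sum $W_v$. The process $\exp\{-2sW_v/(3\sigma^2)\}$ is a martingale with mean one, so $\min_vW_v>-3ms$ with probability at least $1-e^{-2}$.

These two events are independent, and on their intersection the left side is nonnegative for all $v$. By the min–max formula [Robertson, Wright and Dykstra (1988)],
$$\widehat\theta_i=\max_{l\le i}\min_{v\ge i}\frac{Y_l+\dots+Y_v}{v-l+1},$$
we conclude that $\mathbb P\{\widehat\theta_i\ge y+2s/3\}\ge c$. Reversing the order and the signs gives $\mathbb P\{\widehat\theta_i\le y+s/3\}\ge c$. Truncation preserves both inequalities, and one of them forces $|\widehat\theta_i-z|\ge s/6$. □

We turn to Theorem 2.3. As in Baraud (2016), a function is written as an integral of its level sets. Bounding each level separately loses a logarithm, because the cost of locating a small set inside a large one is then paid at every level. We instead arrange the levels along a forest determined by $\theta$, and use their nesting to share this cost. The counting argument adapts the idea of sample compression [Littlestone and Warmuth (1986)]: a few points are carried down the forest, and they serve to locate the others.

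We use three known results. In the first two, $\mathcal C$ is a class of subsets of a finite set $U$, with VC-dimension at most $V$.

**(N)** There is a numerical integer $\kappa$ with the following property. For any probability $Q$ on $U$, an i.i.d. sample of size $\kappa V$ from $Q$ is a *net* with probability at least $1/2$. This means that every member of $\mathcal C$ containing the sample has $Q$-measure at least $3/4$. [This is the $\epsilon$-net theorem applied to complements; see Haussler and Welzl (1987) and Blumer et al. (1989).]

**(H)** For $0<\delta\le1$, $\mathcal C$ splits into at most $(C/\delta)^V$ groups, within each of which symmetric differences have at most $\delta|U|$ elements [Haussler (1995)].

**(D)** Let $Z$ be a process on a finite metric space with diameter $\rho_0$ and covering numbers $N(\rho)$. Suppose that $Z(x)-Z(x')$ is sub-Gaussian with parameter $d(x,x')$. Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,
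$$\max_{x,x'}|Z(x)-Z(x')|\le C\int_0^{\rho_0}\sqrt{\log N(\rho)}\,d\rho+Cu\rho_0.$$
[This is Dudley's bound; see Vershynin (2018), Theorem 8.1.6.]

Together, (H) and (D) give the standard inequality
$$\mathbb E\max_{S\in\mathcal C}\varepsilon(S)\le C\sigma\sqrt{V|U|}.\tag{2.4}$$

Let $T$ be a nonempty finite rooted forest in which each node has two children or none. Each node $I$ carries a set $P_I\subset\{1,\dots,n\}$, a number $h_I>0$ and a class $\mathcal C_I$ of subsets of $P_I$ with VC-dimension at most $V$. We assume that:

- the sets at the roots are disjoint, and the sets at the children of $I$ partition $P_I$;
- $h_J=h_I/2$ if $J$ is a child of $I$;
- $h_I^2|P_I|\le V$ if $I$ is a leaf.

A family $A=(A_I)_{I\in T}$ is *coherent* if $A_I\in\mathcal C_I$ for all $I$, and $A_I\cap P_J\subset A_J$ whenever $J$ is a child of $I$. Put
$$w(A)=\sum_Ih_I^2|A_I|,\qquad d^2(A,A')=\sum_Ih_I^2|A_I\triangle A'_I|.$$

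A *profile* is a family of positive integers $(p_I)_{I\in T}$. Given a profile, set
$$M=\sum_Ip_I\ge|T|,\qquad\nu_I=p_IV/h_I^2.$$
A coherent family *fits* the profile if $|A_I|\le\nu_I$ for all $I$. For each $F\subset P_I$, fix a member $H_I(F)$ of $\mathcal C_I$ that contains $F$ and has at most $\nu_I$ elements. If there is none, put $H_I(F)=\emptyset$.

Consider arrays $z=(z_{I,j})$, $I\in T$, $1\le j\le t$, in which each entry is a point of $P_I$ or a blank. An array is *admissible* if, for some coherent $A$ that fits the profile, all nonblank entries satisfy $z_{I,j}\in A_I$. Its *weight* is the product of $1/\nu_I$ over its nonblank positions $(I,j)$.

**LEMMA 2.5.** *If $t\ge2\kappa V$, the admissible arrays have total weight at most $e^{6tM}$.*

PROOF. Fix an admissible $z$ and a corresponding $A$. Call each nonblank position $(I,j)$ a *token*, born at $I$, with *value* $z_{I,j}$. We move tokens from the roots toward the leaves. The *pool* at $I$ consists of the tokens born at $I$ and those received from its parent. We maintain the property that the pool has at most $2t$ tokens, all with values in $A_I$.

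At a leaf, retire the whole pool. At any other node with a nonempty pool, apply (N) to the empirical distribution of the values in the pool. This yields a set $N_I$ of at most $\kappa V$ tokens whose values $z(N_I)$ form a net. Since $z(N_I)\subset A_I$, the set $H_I(z(N_I))$ belongs to $\mathcal C_I$ and contains the net. It therefore contains the values of at least three quarters of the pool.

Retire every token outside $N_I$ whose value lies in $H_I(z(N_I))$. At most $\kappa V+t/2\le t$ tokens remain. Send each to the child $J$ for which $P_J$ contains its value. By coherence that value lies in $A_J$, so the property is maintained.

The *record* of $z$ lists the blank positions. At each node that is not a leaf, it also gives one of five symbols to each token of the pool, taken in a fixed order. The symbol says that the token was retired, or else to which child it went and whether it belonged to $N_I$. The record determines the pools recursively from the roots. There are therefore at most $(2^t5^{2t})^{|T|}\le e^{4tM}$ records.

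Now fix a record. We count the arrays with this record by revealing the values of the retired tokens node by node, children before parents. A token retired at a leaf $I$ has at most $|P_I|\le\nu_I$ possible values. A token retired at another node $I$ has its value in $H_I(z(N_I))$. This set is already known, because the tokens of $N_I$ are retired strictly below $I$. So again there are at most $\nu_I$ possible values.

Let $J'$ be the parent of $J$ and let $n_J\le t$ be the number of tokens sent to $J$. The arrays with the given record have total weight at most
$$\prod_{\text{tokens}}\frac{\nu_{\text{retirement node}}}{\nu_{\text{birth node}}}=\prod_{J\text{ not a root}}\Big(\frac{\nu_J}{\nu_{J'}}\Big)^{n_J}\le\prod_J(4p_J)^t\le e^{2tM}.$$
Summing over the records completes the proof. □

**LEMMA 2.6.** *Let $R^2\ge V|T|$ and let $r\ge2$ be an integer. Let $\mathcal A$ be a set of coherent families with $w(A)\le R^2$, any two of which satisfy $d^2(A,A')>6\cdot4^{-r}R^2$. Then $\log|\mathcal A|\le Cr^2R^2$.*

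PROOF. Each $A\in\mathcal A$ fits the profile $p_I=1+\lfloor h_I^2|A_I|/V\rfloor$, for which $M\le2R^2/V$. At most $2^{2R^2/V}$ profiles satisfy this bound. We may therefore assume that all members of $\mathcal A$ fit one such profile.

Put $\delta=4^{-r}$ and $t=r\kappa V$. Divide each row $(z_{I,j})_{j\le t}$ of an array into $r$ blocks of length $\kappa V$. Let $U_I(z)$ be the union of the sets $H_I(F)$, where $F$ is the set of entries of a block of row $I$ that has no blanks. Then $|U_I(z)|\le r\nu_I$. Say that $z$ *captures* $A$ if, for every $I$, the nonblank entries of row $I$ lie in $A_I$ and
$$|A_I\setminus U_I(z)|\le\delta\nu_I.$$

We first show that the arrays capturing a given $A\in\mathcal A$ have total weight at least $(\delta/2)^{tM}$. Build row $I$ one block at a time, and let $E$ be the part of $A_I$ not covered by the earlier blocks.

- If $|E|\le\delta\nu_I$, leave the next block blank. This contributes a factor $1$ to the weight.
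- Otherwise fill it with any net for the uniform distribution on $E$. By (N) there are at least $|E|^{\kappa V}/2$ choices, with total weight at least $\delta^{\kappa V}/2$. Each choice covers at least three quarters of $E$.

After $r$ blocks at most $\delta\nu_I$ points are uncovered. Multiplying over blocks and rows gives total weight at least $(\delta^{\kappa V}/2)^{r|T|}\ge(\delta/2)^{tM}$.

Next we bound the number of members of $\mathcal A$ that one array $z$ can capture. By (H), the traces of $\mathcal C_I$ on $U_I(z)$ split into at most $(Cr/\delta)^V$ groups with symmetric differences of size at most $\delta\nu_I$. Suppose that $A$ and $A'$ are captured by $z$ and fall in the same group at every node. Then $|A_I\triangle A_I'|\le3\delta\nu_I$ for all $I$, so that
$$d^2(A,A')\le3\delta VM\le6\delta R^2.$$
Hence $A=A'$, and $z$ captures at most $(Cr/\delta)^{VM}$ members of $\mathcal A$.

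An array that captures a member of $\mathcal A$ is admissible. Summing the weight of $z$ over all pairs $(z,A)$ in which $z$ captures $A$, and using Lemma 2.5, we find
$$|\mathcal A|\,(\delta/2)^{tM}\le e^{6tM}(Cr/\delta)^{VM}.$$
Since $t=r\kappa V$, $\delta=4^{-r}$ and $VM\le2R^2$, the lemma follows. □

**PROPOSITION 2.7.** *Let $\sigma=1$, let $|\beta_I|\le2h_I$ and put $Z(A)=\sum_I\beta_I\varepsilon(A_I)$. There is a numerical constant $K_0$ such that*
$$\mathbb E\max_{A\text{ coherent}}\{Z(A)-K_0w(A)\}\le CV|T|.$$

PROOF. Write $Z(A)-Z(A')=\langle\varepsilon,v\rangle$. The nodes with $i\in P_I$ form a path along which $h_I$ halves. Hence $|v_i|\le4\max\{h_I:i\in A_I\triangle A'_I\}$, where an empty maximum is zero, and $|v|_2\le4d(A,A')$.

Let $R^2\ge V|T|$. Consider the coherent families with $w(A)\le R^2$, together with the family of empty sets. This set has $d$-diameter at most $\sqrt2R$. By Lemma 2.6 its entropy integral is at most $CR^2\sum_rr2^{-r}$. Let $S(R)$ be the maximum of $Z$ on it. Applying (D) with $u^2=R^2+x$, we find a numerical $C_1$ with
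$$\mathbb P\{S(R)>C_1(R^2+x)\}\le2e^{-R^2-x},\qquad x\ge0.$$
Consequently $\mathbb E(S(R)-C_1R^2)_+\le2C_1e^{-R^2}$.

Put $R_j^2=2^jV|T|$, $j\ge0$. The first $j$ with $w(A)\le R_j^2$ satisfies $R_j^2\le2w(A)+R_0^2$. Therefore
$$Z(A)-2C_1w(A)\le C_1V|T|+\sum_{j\ge0}\big(S(R_j)-C_1R_j^2\big)_+.$$
Take expectations and set $K_0=2C_1$. □

We now attach a forest to $\theta$, taking $\sigma=1$. For a dyadic interval $I=[l2^{-j},(l+1)2^{-j})$, $l\in\mathbb Z$, $j\ge0$, put
$$h_I=2^{-j},\qquad P_I=\{i:\theta_i\in I\}.$$
Call $I$ *heavy* if $h_I^2|P_I|>V$. Stopping rules of this type go back to Birman and Solomjak (1967). There are finitely many heavy intervals, say $N_H$, and the parent of a heavy interval of length less than one is heavy. Let $L$ be the set of indices $i$ for which the dyadic unit interval containing $\theta_i$ is not heavy.

**LEMMA 2.8.** *We have $|L|\le D_V(\theta,1)$ and $VN_H\le11D_V(\theta,1)$. Moreover, each heavy interval $I$ contains at least $\log_8(h_I^2|P_I|/V)$ heavy intervals, itself included.*

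PROOF. Assume that $\theta$ is sorted. If $i\in L$, the unit interval containing $\theta_i$ holds at most $V$ values, counted with multiplicity. Then $\theta_{i-V}$ and $\theta_{i+V}$ lie outside it on opposite sides, and $m_i=1$. This proves the first claim.

Let $I$ be heavy, with a half $J$ that is not heavy. The number $k=V/h_I^2$ is an integer, $|P_I|>k$ and $|P_J|\le4k$. Take the first $k$ indices of $P_I$ if $J$ is the left half, and the last $k$ otherwise. For each such $i$, the values $\theta_{i-4k}$ and $\theta_{i+4k}$ lie outside $J$ on opposite sides. They differ by more than $h_I/2$, so $m_i\le4/h_I^2$. Thus
$$V=kh_I^2\le\sum_{i\in P_I}h_I^2\,\mathbf 1\{h_I^2\le4/m_i\}.$$
Each $\theta_i$ lies in one dyadic interval of each length. The right side, summed over all such $I$, is therefore at most $(16/3)D_V(\theta,1)$. The remaining heavy intervals have two heavy halves, and they are no more numerous than the heavy intervals with no heavy half. Hence $VN_H\le(32/3)D_V(\theta,1)$.

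Finally, passing from an interval to its more populated half divides $h_I^2|P_I|$ by at most $8$. Repeating this step gives the last claim. □

PROOF OF THEOREM 2.3. By continuity we may replace $\mathcal G$ by a countable dense subset. We first show that, for $\sigma=1$ and some numerical $K\ge1$,
$$\mathbb E\sup_g\big\{\langle\varepsilon,g-\theta\rangle-K|g-\theta|_2^2\big\}\le CD_V(\theta,1).\tag{2.5}$$
The sub-Gaussian assumption implies $\mathbb E\varepsilon_i^2\le1$ and $\mathbb E\exp(\varepsilon_i^2/4)\le\sqrt2$.

For $i\in L$ we use $\varepsilon_i(g_i-\theta_i)-(g_i-\theta_i)^2\le\varepsilon_i^2/4$. These indices contribute at most $|L|/4$, which settles the case of no heavy intervals.

Otherwise, let $T$ consist of the heavy intervals and their halves. Its roots are the heavy unit intervals and its leaves are the halves that are not heavy. It satisfies our assumptions on forests, and $|T|\le3N_H$. Put
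$$l_I=\inf I-h_I,\qquad r_I=\sup I+h_I.$$
If $J$ has parent $J'$, then $r_{J'}-r_J$ and $l_J-l_{J'}$ belong to $\{h_J,2h_J\}$.

For $i\notin L$, write
$$g_i-\theta_i=\int_{\mathbb R}\big(\mathbf 1\{g_i>y\}-\mathbf 1\{\theta_i>y\}\big)\,dy,$$
and cut the integral at the points $l_I$ and $r_I$ of all nodes $I$ that contain $\theta_i$. This gives
$$\sum_{i\notin L}\varepsilon_i(g_i-\theta_i)=S_0+S_1^++S_2^++S_1^-+S_2^-,$$
where
$$S_0=\sum_{I\text{ leaf}}\int_{l_I}^{r_I}\big[\varepsilon(P_I\cap\{g>y\})-\varepsilon(P_I\cap\{\theta>y\})\big]\,dy,$$
$$S_1^+=\sum_{J\text{ not a root}}\int_{r_J}^{r_{J'}}\varepsilon(P_J\cap\{g>y\})\,dy,\qquad S_2^+=\sum_{I\text{ root}}\sum_{i\in P_I}\varepsilon_i(g_i-r_I)_+,$$
$$S_1^-=-\sum_{J\text{ not a root}}\int_{l_{J'}}^{l_J}\varepsilon(P_J\cap\{g\le y\})\,dy,\qquad S_2^-=-\sum_{I\text{ root}}\sum_{i\in P_I}\varepsilon_i(l_I-g_i)_+.$$

*The term $S_0$.* The part involving $\{\theta>y\}$ does not depend on $g$ and has mean zero. By (2.4) and the leaf condition,
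$$\mathbb E\sup_gS_0\le\sum_{I\text{ leaf}}3h_I\,C\sqrt{V|P_I|}\le CV|T|.$$

*The term $S_1^+$.* Put $\beta_J=r_{J'}-r_J$, with $\beta_I=0$ at the roots. For $0\le u\le1$, define
$$A_I^u(g)=P_I\cap\{g>r_I+u\beta_I\}.$$
Then $S_1^+=\int_0^1Z(A^u(g))\,du$. For fixed $u$, each class $\mathcal C_I=\{A_I^u(g):g\in\mathcal G\}$ involves a single level, so its VC-dimension is at most $V$. The level does not increase from a node to its child, so $A^u(g)$ is coherent.

If $i\in A_I^u(g)$, then $g_i-\theta_i\ge h_I$. Summing a geometric series for each $i$ gives $w(A^u(g))\le\frac43|g-\theta|_2^2$. We apply Proposition 2.7 for each $u$ and integrate to get
$$\mathbb E\sup_g\big\{S_1^+-\tfrac43K_0|g-\theta|_2^2\big\}\le CV|T|.$$

*The term $S_2^+$.* Let $I$ be a root, let $i\in P_I$ and suppose that $v=g_i-r_I\ge0$. Then $g_i-\theta_i\ge v+1$, so
$$\varepsilon_iv-(g_i-\theta_i)^2\le\varepsilon_i^2/4-1=:\xi_i.$$
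Hence
$$S_2^+-|g-\theta|_2^2\le\sum_{I\text{ root}}\ \sum_{i\in P_I\cap\{g>r_I\}}\xi_i.$$
By Sauer's lemma, $P_I\cap\{g>r_I\}$ ranges over at most $(e|P_I|/V)^V$ sets. The $\xi_i$ are independent with $\mathbb Ee^{\xi_i}\le1$. By Jensen's inequality, the expected maximum of the inner sum is at most the logarithm of the number of sets. The last claim of Lemma 2.8 now gives
$$\mathbb E\sup_g\big\{S_2^+-|g-\theta|_2^2\big\}\le\sum_{I\text{ root}}V\log\frac{e|P_I|}V\le4VN_H.$$

*The terms $S_1^-$ and $S_2^-$.* Taking complements preserves VC-dimension. The same two arguments therefore apply, with $\beta_J=l_{J'}-l_J$ and the sets $P_I\cap\{g\le l_I+u\beta_I\}$ in the first, and with $P_I\cap\{g\le l_I\}$ in the second.

Adding these bounds and using Lemma 2.8 proves (2.5) with $K=3+3K_0$.

For general $\sigma$ and $\gamma$, the variables $(K/\gamma)\varepsilon_i$ are sub-Gaussian with parameter $\sigma'=K\sigma/\gamma\ge\sigma$. Divide these variables, $\mathcal G$ and $\theta$ by $\sigma'$, and apply (2.5). The expectation in the theorem is then at most
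$$\frac\gamma K\,C\sigma'^2D_V(\theta,\sigma')\le\frac{CK\sigma^2}\gamma D_V(\theta,\sigma).\qquad\square$$

## 3. Applications

We return to the setting of (1.1). The $X_i$ are i.i.d. with law $P$, and $\|\cdot\|$ is the $L_2(P)$ norm. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. Estimators and suprema are assumed measurable. With $\mu$ the law of $\eta(X)$, put
$$\Delta_n(V,\mu)=\frac1n\,\mathbb E\,D_V\big((\eta(X_1),\dots,\eta(X_n)),\sigma\big).$$

Wegkamp's procedure, with equal halves and penalties $\lambda_k=V_k$, works as follows. A least squares estimator $\widehat g_k$ over $\mathcal G_k$ is computed from $n$ observations. The index $\widehat k$ minimizes $\sum_j(Y_j-\widehat g_k(X_j))^2+V_k$, where the sum runs over $n$ further observations.

**THEOREM 3.1.** *Let $\mathcal G_k$ be weak VC-major with dimension at most $V_k$, where $1\le V_1<V_2<\cdots$. Suppose that $\|g-\eta\|_\infty\le B$ for all $g\in\bigcup_k\mathcal G_k$. For $0<a\le1$ and every $k$,*
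$$\mathbb E\|\widehat g_k-\eta\|^2\le(1+a)\inf_{g\in\mathcal G_k}\|g-\eta\|^2+\frac{C(\sigma^2+B^2)}a\,\Delta_n(V_k,\mu).\tag{3.1}$$
*Moreover, with a constant $C(a,B,\sigma)$ that depends only on its arguments,*
$$\mathbb E\|\widehat g_{\widehat k}-\eta\|^2\le\inf_{k:\,V_k\le n}\Big[(1+a)\inf_{g\in\mathcal G_k}\|g-\eta\|^2+C(a,B,\sigma)\,\Delta_n(V_k,\mu)\Big].\tag{3.2}$$

The term $\Delta_n(V,\mu)$ cannot be reduced, whatever $n$, $V$ and the boundedly supported law $\mu$ may be.

**THEOREM 3.2.** *Let $\mu$ be a probability on $[-b,b]$ with quantile function $q$, where $q(0)=-b$. Let $X$ be uniform on $[0,V)$ and put $\eta(x)=q(x-\lfloor x\rfloor)$, so that $\eta(X)$ has law $\mu$. Let $\mathcal G$ consist of the functions $[0,V)\to[-b-\sigma,b+\sigma]$ that are nondecreasing on each interval $[j,j+1)$. Then $\mathcal G$ contains $\eta$ and is VC-major with dimension $V$. Its pointwise smallest least squares estimator satisfies*
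$$\mathbb E\|\widehat g-\eta\|^2\ge c\,\sigma^2\Delta_n(V,\mu).$$

For fixed $b$ and $\sigma$, this matches (3.1). We can now say when the rate in (1.1) is correct.

**COROLLARY 3.3.** *Let $\mu$ have bounded support.*

(i) *If the support has $k$ points, then $\Delta_n(V,\mu)\le C(kV/n)\log(e+n/(kV))$.*

(ii) *If the support is infinite, then $n\Delta_n(V,\mu)/\log n\to\infty$ for each fixed $V$.*

(iii) *If $\mu$ is uniform on $[0,1]$, $\sigma=1$ and $n\ge2V$, then*
$$c(V/n)^{2/3}\le\Delta_n(V,\mu)\le C(V/n)^{2/3}.$$

Part (iii) gives an explicit counterexample to (1.1). Let $X$ be uniform on $[0,1)$, $\eta(x)=x$ and $\sigma=1$. Let $\mathcal G_1$ be the nondecreasing functions with values in $[-2,2]$. For $k\ge2$, let $\mathcal G_k$ be the step functions on $k$ equal cells with values in $[4,5]$. Then $V_k=k$, $B=5$ and $\eta\in\mathcal G_1$, so (1.1) promises a risk of order $(\log n)/n$ for any choice of least squares estimators.

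However, $\|\widehat g_k-\eta\|\ge3\ge\|\widehat g_1-\eta\|$ for $k\ge2$. With $\widehat g_1$ as in Theorem 3.2, the selected estimator therefore has risk at least $cn^{-2/3}$. Neither $\eta$ nor the models vary with $n$, so no choice of constants rescues (1.1).

PROOF OF THEOREM 3.1. Let $P_n$ be the empirical measure of the training design. For $g\in\mathcal G_k$, put $\phi=(g-\eta)^2$ and $v_i=(g-\eta)(X_i)$. We have
$$P\phi-(1+a)P_n\phi=\Big(1+\frac a2\Big)(P-P_n)\phi-\frac a2(P+P_n)\phi.$$
Use Jensen's inequality to replace $P$ by the empirical measure of an independent sample, and exchange corresponding observations at random. With independent random signs $\zeta_i$, this gives
$$\mathbb E\sup_g\{P\phi-(1+a)P_n\phi\}\le\frac2n\,\mathbb E\sup_g\Big\{\Big(1+\frac a2\Big)\sum_i\zeta_iv_i^2-\frac a2|v|_2^2\Big\}.$$

The contraction principle, in the form given by Meir and Zhang (2003), states that
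$$\mathbb E\sup_v\Big\{\sum_i\zeta_i\psi(v_i)+F(v)\Big\}\le\mathbb E\sup_v\Big\{\Lambda\sum_i\zeta_iv_i+F(v)\Big\}$$
for every $\Lambda$-Lipschitz $\psi$ and every function $F$. We apply it conditionally on the design, with $\psi(x)=(1+a/2)x^2$ on $[-B,B]$ and $\Lambda=3B$. The variables $3B\zeta_i$ are sub-Gaussian with parameter $\max(\sigma,3B)$. Theorem 2.3 and the monotonicity of $D_V$ then yield
$$\mathbb E\sup_{g\in\mathcal G_k}\big\{\|g-\eta\|^2-(1+a)\|g-\eta\|_n^2\big\}\le\frac{C(\sigma^2+B^2)}a\,\Delta_n(V_k,\mu).$$
Now apply Theorem 2.1(i) conditionally on the design, and use $\mathbb E\inf_g\|g-\eta\|_n^2\le\inf_g\|g-\eta\|^2$. This proves (3.1) with leading constant $(1+a)^2$. Replacing $a$ by $a/3$ gives (3.1).

For Gaussian errors, candidates within sup-distance $B$ of $\eta$ and penalties $\lambda_k\ge k$, Theorem 2.1 and Lemma 2.5 of Wegkamp (2003) give
$$\mathbb E\|\widehat g_{\widehat k}-\eta\|^2\le(1+a)\inf_k\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}n\Big)+\frac{C(a,B,\sigma)}n.$$
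Here $\lambda_k=V_k\ge k$. If $V\le n$, then $m_i=1$ for $i\le V$, so $\Delta_n(V,\mu)\ge V/n$. The terms $\lambda_k/n$ and $1/n$ are thus absorbed by $\Delta_n(V_k,\mu)$. Inserting (3.1) and again replacing $a$ by $a/3$ proves (3.2). □

PROOF OF THEOREM 3.2. The level sets shatter a set with one point in each unit interval, and they shatter no pair within one unit interval. So the dimension is $V$.

On each unit interval, the fitted values are the isotonic fit $\widehat\theta$ truncated to $[-b-\sigma,b+\sigma]$. To see this, call the truncation $\widetilde\theta$ and let $g$ be nondecreasing with values in that range. Then
$$\langle Y-\widehat\theta,g\rangle\le0,\qquad\langle Y-\widehat\theta,\widetilde\theta\rangle=0,\qquad\langle\widehat\theta-\widetilde\theta,g-\widetilde\theta\rangle\le0,$$
the middle identity holding because the residuals sum to zero on each constant piece of $\widehat\theta$. Hence $\langle Y-\widetilde\theta,g-\widetilde\theta\rangle\le0$, which characterizes the projection. The smallest least squares estimator takes at $x$ the fitted value at the nearest design point to the left of $x$ in the same unit interval. If there is no such point, it takes the value $-b-\sigma$.

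Let $X_0$ be an independent copy of $X$. Order $X_0,\dots,X_n$ by their fractional parts, and let $\theta_1\le\dots\le\theta_{n+1}$ be the corresponding values of $\eta$. The rank $i$ of $X_0$ is uniform and independent of $\theta$. The integer parts are i.i.d. uniform and independent of the fractional parts. Let $m=m_i$ be the window (2.1) for $\theta\in\mathbb R^{n+1}$.

Count the points in the unit interval of $X_0$ whose ranks lie strictly between $i$ and $i+Vm$. Count likewise those with ranks strictly between $i-Vm$ and $i$. Given $X_0$ and all fractional parts, the two counts are independent with means less than $m$. By Markov's inequality, both are less than $2m$ with probability at least $1/4$.

Suppose this happens. Let $\theta'$ list in order the values of $\eta$ at the design points in the unit interval of $X_0$, and let $l$ of these points lie to the left of $X_0$. If $l=0$, then $|\widehat g(X_0)-\eta(X_0)|\ge\sigma$. If $l\ge1$, then
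$$\theta'_{l+2m}-\theta'_{l-2m}\ge\theta_{i+Vm}-\theta_{i-Vm}>\sigma/\sqrt m.$$
So the window of index $l$ in $\theta'$, computed with $V=1$, is at most $2m$. Lemma 2.4 with $z=\eta(X_0)$ shows that the conditional mean of $(\widehat g-\eta)^2(X_0)$ is at least $c\sigma^2/m$. Combining the two cases,
$$\mathbb E\|\widehat g-\eta\|^2\ge c\sigma^2\,\mathbb E\frac1{m_i}=\frac{c\sigma^2}{n+1}\,\mathbb ED_V(\theta,\sigma).$$

The sorted values with and without $X_0$ interlace. Adding $X_0$ therefore increases each of the first $n$ windows by at most one, and so at most doubles it. Hence $\mathbb ED_V(\theta,\sigma)\ge n\Delta_n(V,\mu)/2$, and the theorem follows. □

PROOF OF COROLLARY 3.3. Part (i) is (2.2), and the upper bound in (iii) follows from (2.3).

For (ii), rescale so that $\sigma=1$, and fix $k$. Since the support is infinite, there are $k$ dyadic intervals of a common length $h$ that have positive mass. For some $p>0$, almost surely each of them contains at least $pn$ of the values $\eta(X_i)$ for all large $n$. Lemma 2.8 then gives
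$$D_V\ge\frac{Vk}{11}\log_8\frac{pnh^2}V.$$
By Fatou's lemma, $\liminf_nn\Delta_n(V,\mu)/\log n\ge ck$, and $k$ is arbitrary.

For the lower bound in (iii), let $h$ be the smallest number $2^{-j}$, $j\ge0$, with $nh^3\ge2V$. Each of the $1/h$ dyadic intervals of length $h$ in $[0,1)$ receives a binomial number of values, whose mean is at least the integer $2V/h^2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each of these intervals is heavy with probability at least $1/2$. Lemma 2.8 yields
$$n\Delta_n(V,\mu)\ge\frac V{22h}\ge cV^{2/3}n^{1/3}.\qquad\square$$

The lower bounds concern least squares on the worst class of a given dimension. A particular class, such as a linear space, can have a much smaller risk, and we do not claim that least squares is locally minimax. The constants have not been optimized, and errors with only finitely many moments are not covered.

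## REFERENCES

BARAUD, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electron. J. Stat.* **10** 1709–1728.

BARAUD, Y. and BIRGÉ, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126** 3888–3912.

BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

CATOR, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735.

CHATTERJEE, S., GUNTUBOYINA, A. and SEN, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* **43** 1774–1800.

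GINÉ, E. and KOLTCHINSKII, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

HAUSSLER, D. and WELZL, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2** 127–151.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proc. 28th Conference on Learning Theory* 1260–1285.

LITTLESTONE, N. and WARMUTH, M. K. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

MEIR, R. and ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference*. Wiley, Chichester.

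VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

WEGKAMP, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31** 252–273.

ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
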